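# Divergence of Plug-and-Play Algorithms without the Denoiser-Induced Inner Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel denoisers such as nonlocal means (NLM) are not symmetric. Nair, Gavaskar and Chaudhury showed that plug-and-play (PnP) ISTA and ADMM nevertheless converge with such a denoiser if the data step is taken in an inner product derived from it. Whether the standard algorithms, which use the Euclidean data step, converge for deblurring and superresolution has remained open. For deblurring, they have been conjectured to do so. We disprove this conjecture and determine the blur-and-decimation operators $A$ for which the special inner product can be dropped. Standard PnP-ISTA converges for every NLM denoiser if and only if $A^\top A$ is diagonally dominant, and otherwise we find its exact worst-case growth rate. Standard PnP-ADMM converges for every NLM denoiser and every penalty if and only if there is no blur. In the divergent cases, for suitable NLM parameters, any guide image with added Gaussian noise causes divergence with probability tending to one as the image grows. For the superresolution models of Nair et al., this holds for every patch size from $3\times3$ up and every search radius from 4 up.

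## I. Introduction

In deblurring and superresolution, an image has to be recovered from noisy measurements $y$ taken through an operator $A$ that blurs and possibly decimates. A common estimate minimizes the data-fidelity
$$f(x)=\tfrac12\|Ax-y\|^2$$
plus a regularizer, using ISTA or ADMM. Plug-and-play (PnP) methods [2], [3] keep the data step of these algorithms and substitute a denoiser for the regularization step. A classical choice is nonlocal means (NLM) [4], with weights computed from a fixed guide image. This is a linear map $W=D^{-1}K$, where $K$ is a symmetric kernel matrix and the diagonal matrix $D$ holds its row sums.

### A. Motivation

The matrix $W$ is generally neither symmetric nor nonexpansive. Nair, Gavaskar and Chaudhury [1] observed that it is a proximal map for the inner product $x^\top Dx'$. They deduced iterate and objective convergence when the gradient and the proximal map of $f$ are computed in that inner product. The resulting algorithms are now called *scaled* PnP.

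Scaling changes both the algorithm and its fixed point. The experiments in [1] show *standard* PnP performing equally well, although no guarantee was available for it. This leaves a basic question: is the denoiser-induced inner product only a device for the proof, or does the algorithm need it?

### B. Prior work

Standard PnP converges if $W$ is symmetrized [3], at additional cost. Scaled PnP was studied further in [6], and its linear convergence was proved in [8].

Less is known about standard PnP with a nonsymmetric $W$. Gavaskar and Chaudhury [5] used Gershgorin's theorem to treat inpainting. Athalye, Chaudhury and Kumar [7] proved linear convergence of both algorithms for inpainting, and posed deblurring and superresolution as an open problem. Sinha et al. [8] showed that the PnP-ISTA matrix need not contract the $D$-norm, but found neither a convergence proof nor a divergent example.

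The closest work is that of Banerjee and Chaudhury [9]. They proved convergence for all step sizes below an unspecified threshold that depends on $W$. They also made the following conjecture [9, Conjecture 1.1]. Let $W$ be primitive and stochastic with left Perron vector $\pi$. Let $Q$ be positive semidefinite with spectral radius $\varrho(Q)$, and suppose that $Q\mathbf 1\le\varrho(Q)\mathbf 1$ and $\pi^\top Q\mathbf 1>0$. Then the two PnP iteration matrices, with $Q$ in the role of $A^\top A$, have spectral radius below one for every step size $0<t<2/\varrho(Q)$. Deblurring with NLM satisfies these hypotheses.

Some of the ideas below have counterparts in reinforcement learning. Off-policy temporal-difference learning also combines a Markov matrix with a least-squares step in a mismatched norm. It can diverge [10], [11] and have arbitrarily bad fixed points [13], while maximum-norm conditions restore convergence [12]. Those counterexamples choose their matrices freely. Here $A$ is prescribed, and $W$ must come from the overlapping patches of an image.

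### C. Contribution

1. We characterize the blur-and-decimation models for which standard PnP-ISTA and PnP-ADMM always converge with NLM (Corollary III.4). This answers the question in [7], [8] and disproves the conjecture in [9] for both algorithms.
2. We show that a single unstable local pattern forces divergence for most large noisy guides (Theorem III.6).
3. We prove divergence without requiring large patches or windows, for the superresolution models in [1] and for wide Gaussian blurs (Theorems IV.1 and IV.2).
4. We show that standard PnP may have no fixed point even when $f$ is strongly convex (Theorem III.7). Damping or accelerating the iteration therefore cannot remove the problem.

### D. Organization

Section II fixes the setting. The general results are stated in Section III, and particular imaging models are treated in Section IV. Section V concludes, and Section VI contains the proofs.

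## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_\infty$ for the maximum norm and its operator norm. The spectral radius is $\varrho$, the all-ones vector is $\mathbf 1$, and $\mathcal B_R=\{-R,\dots,R\}^2$. Scalars stand for multiples of the identity where appropriate. On $\ell^2(\mathbb Z^2)$, we take traces only of finite-rank operators, and determinants only of finite-rank perturbations of the identity.

### B. Basic Definitions

Images are functions on $\Omega_n=(\mathbb Z/n\mathbb Z)^2$. A *blur* is a finitely supported $b\ge0$ on $\mathbb Z^2$ with sum one. For a decimation factor $\kappa\ge1$, put
$$(Ax)(j)=\sum_s b(s-\kappa j)\,x(s),\qquad Q=A^\top A .$$
Deblurring is the case $\kappa=1$. The entries of $Q$ are nonnegative, $Q\mathbf 1\le\mathbf 1$, and $\|Q\|\le1$. Define
$$\gamma=\max_s\Big(\sum_{s'\ne s}Q_{ss'}-Q_{ss}\Big),\qquad \gamma_0=\max_s\sum_{s'\ne s}Q_{ss'} .$$
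Thus $\gamma\le0$ means that $Q$ is diagonally dominant, and $\gamma_0=0$ means that $b$ has a single nonzero tap. Explicitly,
$$\gamma=\max_s\sum_{s'\equiv s\ (\mathrm{mod}\ \kappa)}b(s')\big(1-2b(s')\big).$$
In particular, $\gamma>0$ whenever all taps are below $1/2$. For deblurring, $\gamma=1-2\|b\|^2$.

We use the NLM denoiser of [1], with patch radius $r\ge0$, search radius $N\ge2$ and bandwidth $h>0$. For a guide $g$, let $g_s=(g(s+v))_{v\in\mathcal B_r}$ be its patch at $s$. Then
$$K_{ss'}=\Lambda(s-s')\,e^{-\|g_s-g_{s'}\|^2/h^2},\qquad \Lambda(v)=\prod_{i=1}^2\Big(1-\frac{|v_i|}{N}\Big)_+ ,$$
and $W=D^{-1}K$ with $D=\operatorname{diag}(K\mathbf 1)$. The matrix $K$ is positive semidefinite, and on a finite subset of $\mathbb Z^2$ it is positive definite [1].

Since $W$ depends only on $g/h$, we take $h=1$ in the constructions. The side $n$ is always a multiple of $\kappa$ and large compared with $r$, $N$ and the support of $b$. The same formulas define bounded operators on $\ell^2(\mathbb Z^2)$.

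### C. Algorithms

Let $t>0$ be the step size, which is $1/\rho$ in [1]. Standard PnP-ISTA is
$$x_{k+1}=W\big(x_k-t\nabla f(x_k)\big).$$
For this algorithm we assume $t<2/\|Q\|$, which allows every $t<2$. Standard PnP-ADMM is
$$x_{k+1}=\operatorname{prox}_{tf}(\hat x_k-z_k),\quad \hat x_{k+1}=W(x_{k+1}+z_k),\quad z_{k+1}=z_k+x_{k+1}-\hat x_{k+1}.$$
The gradient and the proximal map are Euclidean.

In both algorithms, the input $u_k$ of the denoiser satisfies $u_{k+1}=Tu_k+\text{const}$. With $F=(I+tQ)^{-1}$,
$$T=C+EW,\qquad (C,E)=\begin{cases}(0,\ I-tQ)&\text{for ISTA},\\ (I-F,\ 2F-I)&\text{for ADMM}.\end{cases}\tag{1}$$
Note that $\|C\|<1$ and $\|C+E\|\le1$.

If $\varrho(T)<1$, the iterates converge linearly. If $\varrho(T)>1$, testing against a left eigenvector shows that $u_k$ grows like $\varrho(T)^k$ or faster, for every $y$ and almost every initialization. Since $\|C\|<1$, the reconstructions then satisfy $\limsup_k\|Wu_k\|^{1/k}=\varrho(T)$.

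## III. Convergence Analysis

We state the results here and prove them in Section VI. We begin with the cases in which the Euclidean data step is safe. Part (b) is essentially the inpainting result of [7].

**Theorem III.1.** *Let $W$ be any NLM denoiser.*

(a) *For PnP-ISTA with $0<t<2$, we have $\varrho(T)<1$ if $\gamma\le0$, and $\varrho(T)\le1+t\gamma$ if $\gamma>0$.*

(b) *For PnP-ADMM with $\gamma_0=0$, we have $\varrho(T)<1$ for all $t>0$.*

Part (a) uses little more than the fact that $W$ is stochastic. One might expect the positivity of $K$, or the noise in the guide, to give a better result. The next theorem shows that they do not.

**Definition III.2.** Fix $b,\kappa,t,r,N$, and let $\lambda>1$. An algorithm *typically diverges at rate $\lambda$* if the following holds for all $h,\varsigma>0$. When the guide is $\bar g$ plus white Gaussian noise of variance $\varsigma^2$,
$$\inf_{\bar g\in[0,1]^{\Omega_n}}\Pr\big[\varrho(T)>\lambda\big]\longrightarrow1\qquad(n\to\infty).$$

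In deblurring, the observed image is a guide of exactly this form. After shifting and rescaling, typical divergence also gives divergent guides with values in $[0,1]$ for every sufficiently small bandwidth.

**Theorem III.3.** *In each of the following cases there is an $r_0$ such that, for every $r\ge r_0$ and all sufficiently large $N$, the algorithm typically diverges at rate $\lambda$:*

(a) *PnP-ISTA with $\gamma>0$, for any given $\lambda\in(1,1+t\gamma)$;*

(b) *PnP-ADMM with $\gamma>0$ or $t\gamma_0>1$, for some $\lambda>1$.*

Combining the two theorems gives the characterization. Here "every NLM denoiser" refers to all parameters, image sizes and guides.

**Corollary III.4.** (a) *Fix $t\in(0,2)$. Standard PnP-ISTA converges for every NLM denoiser if and only if $A^\top A$ is diagonally dominant. Otherwise $\sup_W\varrho(T)=1+t\gamma$.*

(b) *Standard PnP-ADMM converges for every NLM denoiser and every $t>0$ if and only if $b$ has a single nonzero tap.*

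Consequently, every blur with $\|b\|^2<1/2$ gives counterexamples to the conjecture in [9], for both algorithms and at every $t\in(0,2)$. For these blurs, the small-step threshold of [9] has no positive lower bound that is independent of $W$.

The mechanism is as follows. Suppose that a pixel of value $+1$ is surrounded by pixels of value $-1$. If its row of $Q$ is not diagonally dominant, applying $I-tQ$ increases its value. Suppose that the same happens elsewhere with the signs reversed. A nonsymmetric denoiser can copy each amplified center onto the surroundings of the other while barely changing the centers. The pattern then grows at every iteration.

To make this precise, let $\lambda>1$ and $w=1-1/\lambda$. On $\ell^2(\mathbb Z^2)$, define $M=I+(\lambda-C-E)^{-1}E$. By (1),
$$M^{-1}=\begin{cases}w+(1-w)\,tQ&\text{for ISTA},\\ w+(1-w^2)\,tQ\,(I+wtQ)^{-1}&\text{for ADMM},\end{cases}\tag{2}$$
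so $M$ is positive definite. Moreover,
$$(\lambda-C-E)^{-1}(\lambda-T)=W+M(I-W).\tag{3}$$

**Definition III.5.** A *pattern* is a real function on a finite set $U\subset\mathbb Z^2$. Its *active set* is $S=\{s:s+\mathcal B_r\subset U\}$. Let $W_S$ be the NLM matrix formed and normalized using only the pixels of $S$, and let $M_S$ be the principal submatrix of $M$ on $S$. The pattern is *$\lambda$-unstable* if
$$\Delta(\lambda):=\det\big(W_S+M_S(I-W_S)\big)<0 .$$

**Theorem III.6.** *If a $\lambda$-unstable pattern exists, the algorithm typically diverges at rate $\lambda$.*

A large noisy image contains near-copies of any pattern, and for a symmetric matrix this would be enough. For a nonnormal matrix, an approximate eigenvector does not force an eigenvalue, and finite random matrices can behave very differently from their infinite counterparts [14]. We therefore average the logarithm of the characteristic polynomial over one local parameter. Such averaging is in the spirit of the fractional-moment method for random operators [15].

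Finally, both algorithms have the fixed-point equation
$$x=W\big(x-tA^\top(Ax-y)\big),\tag{4}$$
and one could try to solve it by some other method. This can fail as well. Write $\hat b$ for the Fourier transform of $b$.

**Theorem III.7.** *Let $\kappa=1$, $\|b\|^2<1/2$ and $t>0$, and suppose that $\hat b$ has no zeros. There is an NLM denoiser for which (4) has no solution for almost every $y$.*

The results have three limitations. First, the guide is treated as an input, and we do not analyze guides produced by warm-up PnP iterations. Second, Definition III.2 is asymptotic, and the image sizes required by the proof are far beyond practical ones. Third, the rates obtained in Section IV are extremely close to one. Our results are therefore consistent with the convergence seen in experiments. They rule out a general guarantee, and also a high-probability guarantee that is uniform in the image size.

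## IV. Applications

Theorem III.3 covers every blur with $\gamma>0$ and gives substantial growth rates, but it requires large patches and windows. In this section, the NLM parameters are fixed in advance.

### A. Superresolution

Let $b(s)=b_1(s_1)b_1(s_2)$, where $b_1$ is even, nonincreasing in $|i|$, and positive exactly on $\{-R,\dots,R\}$. Its polyphase components are the Laurent polynomials
$$P_i(z)=\sum_j b_1(i-\kappa j)\,z^j,\qquad 0\le i<\kappa .$$

**Theorem IV.1.** *Assume one of the following:*

(a) *$\kappa\ge2$, $R\ge2\kappa$, $N>\kappa$, and $P_0,P_1$ have no common nonzero root;*

(b) *$\kappa=4$, $R=4$, $b_1(i)\propto e^{-i^2/2}$, and $N\ge4$.*

*Then, for every $r\ge1$ and every admissible $t$, both algorithms typically diverge at some rate $\lambda>1$. The root condition in (a) holds for every truncated Gaussian $b_1(i)\propto e^{-i^2/2\sigma^2}$ with $\sigma^2$ rational.*

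The experiments in [1] use a $9\times9$ Gaussian blur with $\sigma=1$, and $\kappa=2$ or $4$. Both models are covered, for $N\ge3$ and $N\ge4$ respectively.

### B. Deblurring

For the $11\times11$ uniform blur used in [7], we have $\gamma=119/121$. By Corollary III.4, the PnP-ISTA iterates can nearly double at every step when $t=1$. For wide Gaussian blurs, divergence can also be caused by just three flat patches along a diagonal.

**Theorem IV.2.** *Let $\kappa=1$, and fix $r\ge0$, $N\ge2$ and an admissible $t$. For every sufficiently large $\sigma$, the sampled Gaussian of standard deviation $\sigma$, truncated at a sufficiently large radius, makes both algorithms typically diverge at some rate $\lambda>1$.*

## V. Conclusion

The inner product introduced in [1] cannot be dropped from its convergence theorems. For PnP-ISTA with NLM, it is dispensable exactly when $A^\top A$ is diagonally dominant, which requires a blur with at least half its mass on one pixel. For PnP-ADMM with an unrestricted penalty, it is dispensable exactly when there is no blur.

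Two questions remain. One is to estimate the image size at which divergence becomes likely. The other is to find the exact range of safe penalties for PnP-ADMM when $A^\top A$ is diagonally dominant but not diagonal.

## VI. Appendix

### A. Proof of Theorem III.1

(a) Let $G=I-tQ$. The absolute sum of row $s$ of $G$ is
$$\max\Big\{1+t\Big(\sum_{s'\ne s}Q_{ss'}-Q_{ss}\Big),\ \ t(Q\mathbf 1)_s-1\Big\}.$$
The second term is below one, and it is the maximum when $G_{ss}\le0$. Since $\|W\|_\infty=1$, we obtain $\varrho(T)\le1+t\max(\gamma,0)$.

Now let $\gamma\le0$, and suppose that $WGx=\mu x$ with $|\mu|=\|x\|_\infty=1$. Pick $s$ with $|x_s|=1$. Since $\|Gx\|_\infty\le1$, we must have $(Gx)_{s'}=\mu x_s$ whenever $W_{ss'}>0$. For such an $s'$, row $s'$ of $G$ has absolute sum one. Hence $G_{s's'}>0$ and $|x_{s'}|=1$.

Repeating the argument at $s'$, where $W_{s's'}>0$, gives $x_{s'}=x_s$. By irreducibility, $x$ is constant, so $G\mathbf 1=\mu\mathbf 1$. This is impossible, because $|1-t(Q\mathbf 1)_s|<1$ whenever $(Q\mathbf 1)_s>0$.

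(b) We have $T=\frac12\big(I+(2F-I)(2W-I)\big)$. As $Q$ is diagonal, both factors are self-adjoint and nonexpansive in the $D$-inner product. So the only possible eigenvalue of modulus at least one is $1$.

If $Tu=u$, then $2F-I$ preserves the $D$-norm of $(2W-I)u$. Its eigenvalues lie in $(-1,1]$, so it fixes this vector. Thus $Wu=u$ and $Qu=0$. The first equation makes $u$ constant, and the second gives $u=0$. ∎

### B. Proof of Theorem III.6

Write $W(g)$ and $T(g)$ for the operators of a guide $g$, on $\mathbb Z^2$ or on a torus. The column sums of $W(g)$ are at most $4N^2$, so $\|W(g)\|\le2N$.

*Step 1: embedding the pattern.* Let $\ell:\mathbb Z^2\to\{1,\dots,N^2\}$ enumerate the residue classes modulo $N$. Put $g^0=\beta\ell$. Let $g^1$ equal the pattern on $U$ and $g^0$ elsewhere.

Consider distinct pixels $s,s'$ with $\Lambda(s-s')>0$. Their patches in $g^0$ differ by at least $\beta$ in every entry. Unless both pixels are active, their patches in $g^1$ differ by at least $\beta-O(1)$ in some entry. Hence, in operator norm,
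$$W(g^0)\to I,\qquad W(g^1)\to W_S\oplus I\qquad(\beta\to\infty).\tag{5}$$

Let $\varphi=g^1-g^0$. There is a finite set $V$, depending only on $U,r,N$, such that $W(g+\theta\varphi)-W(g)$ vanishes outside $V\times V$ for all $g$ and $\theta$. For a bounded guide $\omega$ with $\|T(\omega)\|<\lambda$, define
$$\Psi_\omega(z,\theta)=\det\Big[\big(\lambda-zT(\omega)\big)^{-1}\big(\lambda-zT(\omega+\theta\varphi)\big)\Big].$$
This is holomorphic in $|z|\le1$ and real analytic in $\theta\in\mathbb R$. It equals one if $z=0$ or $\theta=0$.

By (3) and (5), we can fix $\beta$ so that $\|T(g^0)\|<\lambda$ and $\Psi_{g^0}(1,1)<0$. By continuity, there are an open neighborhood $\mathcal G$ of $g^0$ in $\ell^\infty$ and a compact interval $J$ of positive length such that
$$\|T(\omega)\|<\lambda,\qquad \Psi_\omega(1,\theta)<0\qquad(\omega\in\mathcal G,\ \theta\in J).\tag{6}$$

*Step 2: a bound independent of the rest of the image.* Let $\mathcal F_g$ be the complex span of all products of at most $|V|$ of the functions $\theta\mapsto W_{ss'}(g+\theta\varphi)$ with $s,s'\in V$. This space has bounded dimension, and it depends only on the values of $g$ on a finite set $V'$.

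Fix an $\omega\in\mathcal G$ that maximizes $\dim\mathcal F_\omega$, and choose a basis of $\mathcal F_\omega$ consisting of such products. Linear independence is an open condition. By maximality, the same products form a basis of $\mathcal F_g$ whenever $|g-\omega|\le\eta_0$ on $V'$, for some $\eta_0>0$.

Take all combinations of these basis functions with a unit coefficient vector, for all such $g$. They form a compact family of holomorphic functions on a connected neighborhood of $J$, and none is identically zero. We claim that, for every member $\psi$,
$$\int_J\big|\log|\psi(\theta)|\big|\,d\theta\le c_0,\tag{7}$$
with a common constant $c_0$. By compactness, it suffices to bound the integral along a convergent sequence. By Hurwitz's theorem, each late term of such a sequence is a monic polynomial of fixed degree with bounded roots, times a function whose modulus on $J$ has uniform positive upper and lower bounds. The claim follows because $\log|\theta-\zeta|$ is integrable on $J$, uniformly for bounded $\zeta$.

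Now let $g$ be a guide on a large torus with $|g-\omega|\le\eta_0$ on $V'$, and put
$$\chi(z,\theta)=\det\big(I-zT(g+\theta\varphi)/\lambda\big).$$
Only the columns indexed by $V$ depend on $\theta$, so $\chi(z,\cdot)\in\mathcal F_g$. For all but finitely many $z$, this function is a nonzero multiple of a member of the family above. The multiple cancels in a ratio. Therefore
$$Y(\theta,\theta')=\frac1{2\pi}\int_0^{2\pi}\left|\log\left|\frac{\chi(e^{i\phi},\theta)}{\chi(e^{i\phi},\theta')}\right|\right|d\phi\quad\text{satisfies}\quad\iint_{J^2}Y\le2c_0|J| .\tag{8}$$

*Step 3: traces.* For $k\ge1$, define
$$a_k^g(\theta,\theta')=\frac1{2k\lambda^k}\operatorname{tr}\big[T(g+\theta\varphi)^k-T(g+\theta'\varphi)^k\big].$$
On the torus, let $\Sigma_g=\{\theta\in J:\varrho(T(g+\theta\varphi))\le\lambda\}$. For $|\zeta|\le1$, the $k$th Fourier coefficient of $\log|1-\zeta e^{i\phi}|$ is $-\zeta^k/2k$. Summing over eigenvalues gives
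$$\sup_k|a_k^g(\theta,\theta')|\le Y(\theta,\theta')\qquad(\theta,\theta'\in\Sigma_g).\tag{9}$$

For the guide $\omega$ on $\mathbb Z^2$, in contrast, we claim that
$$\sup_k|a_k^\omega(\theta,\theta')|=\infty\quad\text{for almost all }(\theta,\theta')\in J^2.\tag{10}$$
For small $z$, expanding the logarithm of the determinant gives
$$\Psi_\omega(z,\theta)=\Psi_\omega(z,\theta')\exp\Big(-2\sum_k a_k^\omega(\theta,\theta')z^k\Big).$$
If the coefficients are bounded, this identity extends to $|z|<1$. By (6), $\Psi_\omega(\cdot,\theta)$ has a zero $z_\theta\in(0,1)$, and so $\Psi_\omega(z_\theta,\theta')=0$. But $\Psi_\omega(z_\theta,\cdot)$ is real analytic on $\mathbb R$ and equals one at the origin. For each $\theta$, this leaves only finitely many $\theta'\in J$, which proves (10).

*Step 4: the set $\Sigma_g$ is small.* Let $\varepsilon>0$ and $\Theta=2c_0|J|/\varepsilon$. By (10), there is a $k_0$ such that $\max_{k\le k_0}|a_k^\omega|>\Theta+1$ outside a subset of $J^2$ of measure at most $\varepsilon$.

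We next choose a box $\mathcal B_R\supset V'\cup U$ and a number $0<\eta\le\eta_0$ with the following property. On every large torus, if $|g-\omega|\le\eta$ on $\mathcal B_R$, then $|a_k^g-a_k^\omega|\le1$ on $J^2$ for all $k\le k_0$.

To see that this is possible, telescope the difference of $k$th powers into $k$ terms of rank at most $|V|$. Approximate $C$ and $E$ by polynomials in $Q$, uniformly on $[0,1]$. The resulting error in the trace is small uniformly in the guide and in $n$. After this replacement, the trace involves only the guide values in a bounded neighborhood of $V$. It is the same continuous function of those values on $\mathbb Z^2$ and on every large torus.

For such a $g$, (9) shows that every point of $\Sigma_g^2$ lies either in the exceptional set or in $\{Y>\Theta\}$. By (8) and Markov's inequality,
$$|\Sigma_g|^2\le2\varepsilon .\tag{11}$$
This holds regardless of the values of $g$ outside $\mathcal B_R$.

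*Step 5: the noisy guide.* Consider the compact set of positive volume
$$\mathcal O=\big\{g'+\theta\varphi:\ \theta\in J,\ \|g'-\omega\|_\infty\le\eta,\ \langle g'-\omega,\varphi\rangle=0\big\}\subset\mathbb R^{\mathcal B_R}.$$
Place $m_n\to\infty$ disjoint copies of $\mathcal B_R$ in $\Omega_n$, centered on $\kappa\mathbb Z^2$. On each copy, independently, the guide belongs to $\mathcal O$ with probability at least some $c>0$ that does not depend on $n$ or $\bar g$.

Condition on the first copy where this happens, on all pixels outside it, and on $g'$. Translate this copy to the origin. The conditional density of $\theta$ on $J$ is proportional to
$$\exp\Big(-\big(\theta^2\|\varphi\|^2+2\theta\langle\omega-\bar g,\varphi\rangle\big)/2\varsigma^2\Big).$$
It is therefore bounded by a constant $c_1$ independent of $\varepsilon$, $n$ and $\bar g$. By (11),
$$\Pr[\varrho(T)\le\lambda]\le(1-c)^{m_n}+c_1\sqrt{2\varepsilon}.$$
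Let $n\to\infty$ and then $\varepsilon\to0$. Only the boundedness of $\bar g$ was used, so rescaling covers every $h$. ∎

### C. Proof of Theorem III.3

By Theorem III.6, it suffices to construct an unstable pattern. If $\gamma>0$ (case I), let $o$ be a pixel attaining the maximum that defines $\gamma$. Otherwise we are treating ADMM with $t\gamma_0>1$ (case II), and we let $o$ attain $\gamma_0$. Choose $R\ge1$ such that row $o$ of $Q$ is supported in $B=o+\mathcal B_R$, and put $\nu=|B|$.

The active set will consist of $2m$ boxes $o_{ij}+\mathcal B_R$ with centers $o_{ij}\in o+\kappa\mathbb Z^2$. Here $i\in\{0,1\}$ is the *type* of the box, and $1\le j\le m$.

*Step 1: an ideal denoiser.* Let $W^*$ replace each active pixel by the mean of the $m$ centers of one type, chosen as follows:

- a noncentral pixel uses the type opposite to that of its box;
- a center of type 0 uses type 0;
- a center of type 1 uses type 1 in case I, and type 0 in case II.

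The operator $M$ is bounded and commutes with translations by $\kappa\mathbb Z^2$, so its entries tend to zero away from the diagonal. As the boxes move apart, $M_S$ tends to the block-diagonal matrix $M^\infty$ with $2m$ copies of $M_B$. With $Z=I-(M^\infty)^{-1}$, every matrix $W'$ satisfies
$$\det\big(W'+M^\infty(I-W')\big)=\det M^\infty\,\det(I-W'Z).\tag{12}$$

Write $W^*=XX'$, where $X'$ computes the two means and $X$ distributes them. Put
$$a_0=(M_B^{-1})_{oo},\qquad a_1=\sum_{s\in B\setminus\{o\}}(M_B^{-1})_{os}.$$
In cases I and II respectively,
$$I-X'ZX=\begin{pmatrix}a_0&a_1\\a_1&a_0\end{pmatrix}\quad\text{and}\quad I-X'ZX=\begin{pmatrix}a_0&a_1\\a_0+a_1-1&1\end{pmatrix}.$$
Hence
$$\det(I-W^*Z)=\begin{cases}(a_0+a_1)(a_0-a_1)&\text{in case I},\\(a_0+a_1)(1-a_1)&\text{in case II}.\end{cases}\tag{13}$$

To evaluate this, let $Y=M^{-1}$ and use the Schur complement formula
$$M_B^{-1}=Y_{BB}-Y_{BB^c}\,Y_{B^cB^c}^{-1}\,Y_{B^cB}.$$
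For ISTA, row $o$ of $Y_{BB^c}$ vanishes. By (2), $a_0+a_1>0$ and $a_0-a_1=(\lambda-1-t\gamma)/\lambda<0$.

For ADMM, that row has norm $O(w)$, while $Y\succeq w$ gives $\|Y_{B^cB^c}^{-1}Y_{B^cB}\|\le(\|Y\|/w)^{1/2}$. Thus $a_0\to tQ_{oo}$ and $a_1\to t\sum_{s\ne o}Q_{os}$ as $\lambda\downarrow1$. In both cases, we can fix $\lambda>1$ so that (13) is negative.

The matrices $Z$ and
$$(I-W^*Z)^{-1}=I+X(I-X'ZX)^{-1}X'Z$$
have $\infty$-norms bounded independently of $m$. So there is an $\varepsilon>0$, independent of $m$, such that $I-W'Z$ is invertible whenever $\|W'-W^*\|_\infty\le\varepsilon$. This ball is connected, and so (12) is negative throughout it.

*Step 2: realization by NLM.* Let $U$ be the union of the well-separated tiles $o_{ij}+\mathcal B_{r+R}$. Its active set is the union of the boxes. In coordinates centered on a tile of type $i$, start with the image $\beta c_i$, where
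$$c_0=1_{\{0\}},\qquad c_1=\nu^{-1}1_{\mathcal B_R}.$$
Assign to the tiles distinct multiples $l$ of $2R+1$ in the interval $(3R,r-2R)$. This is possible for $r\ge r_0(m)$. Add spikes of height $\alpha$ at $(\pm(r+1),l)$ and $(l,\pm(r+1))$. On tiles of type 1, also add a spike of height $\alpha'$ at $(l,l)$, where
$$\alpha'^2=\beta^2(1-1/\nu-2\vartheta).$$
Here $\vartheta=1/(2\nu^2)$ in case I and $\vartheta=-1/(2\nu^2)$ in case II.

The patch of an active pixel $s=o_{ij}+\delta$ consists of $\beta f_s$, where $f_s=c_i(\cdot+\delta)$ is supported in $\mathcal B_{2R}$, together with some spikes. The position of a spike within a patch lies outside $\mathcal B_{2R}$ and determines both $l$ and $\delta$. So the spikes in different patches never coincide, and for $s\ne s'$,
$$\|g_s-g_{s'}\|^2=\beta^2\|f_s-f_{s'}\|^2+e_s+e_{s'} .$$
The spike energy $e_s$ is $0$ at centers of type 0 and $\alpha'^2$ at centers of type 1. At all other active pixels, it lies in $[\alpha^2,\,2\alpha^2+\alpha'^2]$.

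Let $W'$ be the NLM matrix on $S$ with $\Lambda$ replaced by 1. In row $s$, leaving aside the diagonal entry, the weight of a type-0 center divided by that of a type-1 center is
$$\exp\big(2\beta^2(\langle f_s,c_0-c_1\rangle-\vartheta)\big).$$
The inner product $\langle f_s,c_0-c_1\rangle$ takes the following values.

| | center | noncentral pixel |
|---|---|---|
| type 0 | $1-1/\nu$ | $-1/\nu$ |
| type 1 | $0$ | at least $1/\nu^2$ |

As $\beta\to\infty$, each row therefore prefers the type prescribed by $W^*$, uniformly in $m$. Since $\|f_s-c_0\|^2\le2$, the off-diagonal weight on noncentral pixels is at most $2\nu e^{2\beta^2-\alpha^2}$ in total. For fixed $\alpha$ and $\beta$, the diagonal weight is $O(1/m)$.

Choose $\beta$, then $\alpha$, then $m$ large enough that $\|W'-W^*\|_\infty\le\varepsilon$. The matrix $W'$ depends neither on $r\ge r_0(m)$ nor on the positions of the tiles. Given $r$, move the tiles far apart and then take $N$ large. This makes $M_S$ close to $M^\infty$ and $W_S$ close to $W'$, so $\Delta(\lambda)<0$. ∎

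### D. Proof of Theorem III.7

Here $Q$ is invertible. Case I of the preceding construction, in its ISTA form, therefore applies at $\lambda=1$ with $M=(tQ)^{-1}$, for any $t>0$. It yields a pattern with $\Delta(1)<0$.

On $\Omega_n$, the principal submatrix of $(tQ)^{-1}$ on $S$ tends to $M_S$, since its entries are Riemann sums. Fix a large $n$. Fill the complement of $U$ with distinct positive multiples of a large number, so that $W$ is close to $W_S\oplus I$ as in (5). By (3), this guide satisfies
$$\det\big(I-W(I-tQ)\big)<0 .$$

For a constant guide, $W$ and $Q$ are simultaneously diagonalizable, with eigenvalues in $[0,1]$ and $(0,1]$ respectively. The same determinant is then positive. So it vanishes for some guide on the segment between the two.

For that guide, let $\xi\ne0$ satisfy $\xi^\top=\xi^\top W(I-tQ)$. Then $\xi^\top W\ne0$, and hence $\xi^\top WA^\top\ne0$ because $A$ is invertible. Equation (4) can be solved only if $y$ lies in the hyperplane $\xi^\top WA^\top y=0$. ∎

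### E. Proof of Theorem IV.1

Let $(A_1v)(j)=\sum_i b_1(i-\kappa j)v(i)$ be the one-dimensional forward operator, and let $\delta\ge1$ be an integer. Call a finitely supported $v\in\ker A_1$ *$\delta$-rigid* if its multiples are the only finitely supported $v'\in\ker A_1$ that satisfy
$$v'(i+\delta)=v'(i)\quad\text{whenever}\quad v(i+\delta)=v(i).\tag{14}$$

**Lemma VI.1.** *Let $r\ge1$ and $\delta<N$. Suppose that $v$ is $\delta$-rigid and that, for some $i_0$,*
$$v(i_0+\delta)\ne v(i_0),\qquad \frac{N}{2N-1}<\frac{v(i_0-\delta)}{v(i_0)}<1 .$$
*Then each algorithm has a $\lambda$-unstable pattern for some $\lambda>1$.*

*Proof.* We arrange weak NLM weights so that, in the limit, a single null vector of $A$ remains free. A difference between two row sums of $K$ then makes this vector grow.

*Step 1: the pattern.* Let $p=2r+1$, $U=\mathcal B_{m+r}$ and $S=\mathcal B_m$. For a large parameter $\tau$, take
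$$g(s)=\tau^2\ell(s)+\tau s_1/\delta+u(s)+\varphi(s)/\tau .$$
The integer label $\ell$ satisfies $\ell(s)=\ell(s')$ exactly when $s_1\equiv s_1'\pmod\delta$ and either $s_2=s_2'$ or both $s_2,s_2'$ lie in $[-r,r+1]$. We put $u(s)=\alpha\cos(2\pi s_2/p)$ on the columns $s_1=i_0\pm(r+1+jp)$, $j\ge0$, and $u=0$ elsewhere. The function $\varphi$ is chosen below. Write $\Phi(s)$ for its sum over the patch at $s$.

The squared distance between two active patches is at least $\tau^4/2$ for large $\tau$, unless their labels agree throughout. Agreement means that $s_1'-s_1=k\delta$ for an integer $k$, and that either $s_2=s_2'$ or $\{s_2,s_2'\}=\{0,1\}$. Since $u$ sums to zero on every patch, in that case
$$\|g_s-g_{s'}\|^2=k^2p^2\tau^2+2k\big(\Phi(s')-\Phi(s)\big)+\|u_s-u_{s'}\|^2+O(1/\tau).\tag{15}$$

Put $\epsilon=e^{-p^2\tau^2}$. The distinct pairs with $k=0$ are $\{(i,0),(i,1)\}$, and we call them *rungs*. The pairs with $|k|=1$ have kernel weight of order $\epsilon$, and we call them *links*. All other pairs have weight $o(\epsilon)$.

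A patch centered in column $i_0$ meets none of the columns carrying $u$, and every other patch meets exactly one. So the limiting row sum of the kernel matrix is:

- $1$ outside rows 0 and 1;
- $d'=2-1/N$ on the rung in column $i_0$;
- a common value $d>1$ on all other rungs.

Since $d\to1$ as $\alpha\to\infty$, we can fix $\alpha$ so that
$$d/d'<v(i_0-\delta)/v(i_0).\tag{16}$$

A link within rows 0 and 1 that joins columns $i$ and $i+\delta$ is *special* if $i=i_0-\delta$. It is a *cut* if it is not special and $v(i)\ne v(i+\delta)$. All remaining links, including those in other rows, are *ties*.

Any function $\Phi$ on $S$ can be realized, by solving for $\varphi(s+(r,r))$ in lexicographic order. Choose $\Phi$ equal on rows 0 and 1, with left-to-right increments $-\frac12\log\beta$, $0$ and $\frac12\log\beta$ across ties, special links and cuts. By (15), this multiplies their weights by $\beta$, $1$ and $1/\beta$. No tie touches the rung in column $i_0$, so the two ends of every tie have the same limiting row sum.

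*Step 2: the limit $\tau\to\infty$.* Write the kernel matrix on $S$ as $K_0+\epsilon K_1$, where $K_0$ contains the diagonal and the rungs. Both $K_0$ and $K_1$ converge as $\tau\to\infty$. Let $L_j=\operatorname{diag}(K_j\mathbf 1)-K_j$ and $D_0=\operatorname{diag}(K_0\mathbf 1)$. Then
$$W_S^{-1}-I=H_0+\epsilon H_1,\qquad H_0=K_0^{-1}L_0,\qquad H_1=(K_0+\epsilon K_1)^{-1}(L_1-K_1H_0).$$
On a rung of weight $c$, the block of $H_0$ is $\frac c{1-c}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. So $H_0$ is symmetric and positive semidefinite. Extending these matrices by zero to $\ell^2(\mathbb Z^2)$, we have
$$\Delta(\lambda)=\det W_S\,\det(I+MH_0)\,\det\big(I+\epsilon(M^{-1}+H_0)^{-1}H_1\big).\tag{17}$$
The first two factors are positive.

Take $\lambda=1+\mu\epsilon$ with $\mu>0$ fixed, so that $w/\epsilon\to\mu$. Let $Y=Q+\lim H_0$, and let $\Pi$ be the orthogonal projector onto $\ker Y$. By (2), $M^{-1}+H_0$ lies between $w+Y/c_2$ and $w+c_2Y$ for some constant $c_2$. The spectral theorem gives $w(w+cY)^{-1}\to\Pi$ strongly for every $c>0$. Hence $\epsilon(M^{-1}+H_0)^{-1}\to\Pi/\mu$ entrywise.

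From now on, the matrices denote their limits. We have $H_0\Pi=0$. Also, $K_0^{-1}$ agrees with $D_0^{-1}$ on vectors that are constant on rungs, and both matrices are symmetric. So the last factor in (17) tends to
$$\det\big(I+\mu^{-1}\Pi D_0^{-1}L_1\Pi\big).\tag{18}$$

*Step 3: the limits $\beta\to\infty$ and $m\to\infty$.* Because $D_0$ is equal at the two ends of each tie,
$$D_0^{-1}L_1=\beta L_{\rm tie}+D_0^{-1}L_*+O(1/\beta).$$
Here $L_{\rm tie}$ is a symmetric graph Laplacian with positive weights on the ties, and $L_*$ is the Laplacian of the special links. Factor the positive number $\det(I+\mu^{-1}\beta\,\Pi L_{\rm tie}\Pi)$ out of (18). As $\beta\to\infty$, the remaining factor tends to
$$\det\big(I+\mu^{-1}\Pi_mD_0^{-1}L_*\big),\tag{19}$$
where $\Pi_m$ projects orthogonally onto the vectors in $\ker A\subset\ell^2(\mathbb Z^2)$ that are constant across all rungs and ties in $S$.

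These subspaces decrease with $m$. A vector in their intersection is $\delta$-periodic, and hence zero, on every row other than 0 and 1. On those two rows it equals a common sequence $v'$ satisfying (14). This sequence is finitely supported, because it is square summable and eventually $\delta$-periodic in both directions. Separability and $b_1(0)>0$ give $A_1v'=0$. By rigidity, the intersection is spanned by $x_*=v\otimes1_{\{0,1\}}$.

The matrix $D_0^{-1}L_*$ does not depend on $m$. So, as $m\to\infty$, (19) tends to
$$1+\frac{c_*}{\mu\|x_*\|^2}\big(v(i_0-\delta)-v(i_0)\big)\Big(\frac{v(i_0-\delta)}{d}-\frac{v(i_0)}{d'}\Big),$$
where $c_*>0$ is the total weight of the special links. By (16), the product of the two brackets is negative. Choosing $\mu$ small, and then $m$, $\beta$ and $\tau$ large in this order, gives $\Delta(\lambda)<0$. ∎

It remains to exhibit rigid vectors.

*Case (a).* Put $V_i(z)=\sum_j v(\kappa j+i)z^j$. Then $A_1v=0$ means that $\sum_iP_iV_i=0$. For a large integer $k$, take
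$$V_0=P_1\frac{1-z^k}{1-z},\qquad V_1=-P_0\frac{1-z^k}{1-z},\qquad V_i=0\quad(i\ge2).$$
This is a sum of shifts of the cancelling pair $(P_1,-P_0)$ familiar from filter banks [16].

Let $v'\in\ker A_1$ be finitely supported and satisfy (14). Then $V_i'=0$ for $i\ge2$. For $i=0,1$, we can write $(1-z)V_i'=G_i+z^kG_i'$, where $G_i$ and $G_i'$ involve only powers that occur in $P_{1-i}$.

For large $k$, the null condition splits into $P_0G_0+P_1G_1=0$ and the same equation for $G_0',G_1'$. By coprimality and the restriction on powers, both pairs are constant multiples of $(P_1,-P_0)$. Setting $z=1$ shows that the two constants are opposite. Hence $v$ is $\kappa$-rigid.

Near the origin, $-v(\kappa j+1)=\sum_{l\le j}b_1(\kappa l)$. With $i_0=\kappa+1$,
$$\frac{v(i_0-\kappa)}{v(i_0)}=1-\frac{b_1(\kappa)}{\sum_{l\le1}b_1(\kappa l)}\in\Big(\frac23,1\Big).$$
Moreover, $v(i_0+\kappa)\ne v(i_0)$ because $b_1(2\kappa)>0$. So Lemma VI.1 applies.

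For a truncated Gaussian, write $b_1(i)\propto\theta^{i^2}$ with $\theta=e^{-1/2\sigma^2}$. After the normalization and powers of $z$ are removed, the resultant of $P_0$ and $P_1$ is a polynomial in $\theta$ with integer coefficients. By the Newton polygon, the roots of $P_i$ have orders $\theta^{\kappa(2i-\kappa(2j+1))}$ as $\theta\to0$, for integers $j$. For $\kappa\ge2$, the exponents for $i=0$ and $i=1$ never agree, so the resultant is not the zero polynomial. If $\sigma^2$ is rational, then $\theta$ is transcendental and cannot be a root of it.

*Case (b).* Let $\theta=e^{-1/2}$, and let $v$ be supported on $\{-1,0,2,3\}$. The condition $A_1v=0$ consists of the three equations
$$\begin{aligned}\theta^9v(-1)+\theta^{16}v(0)&=0,\\ \theta v(-1)+v(0)+\theta^4v(2)+\theta^9v(3)&=0,\\ \theta^{16}v(0)+\theta^4v(2)+\theta v(3)&=0.\end{aligned}$$
The solution is unique up to scale, and it satisfies
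$$\frac{v(0)}{v(3)}=\frac{\theta(1-\theta^8)}{1-\theta^8-\theta^{16}}\in(0.60,\,0.61).$$
The support has no gaps within any residue class modulo 3. So (14) with $\delta=3$ forces $v'$ to vanish outside it, and $v$ is 3-rigid. For $N\ge4$, we have $N/(2N-1)\le4/7<0.60$. Lemma VI.1 therefore applies with $i_0=3$.

In both cases, Theorem III.6 completes the proof. ∎

### F. Proof of Theorem IV.2

Let $U$ be the union of the patches at $(-1,-1)$, $(0,0)$ and $(1,1)$, and take the zero pattern on $U$. Since $U\subset\{|s_1-s_2|\le2r\}$, the active set consists of exactly these three pixels.

Put $k_j=\Lambda(j,j)$, so that $k_1>k_2\ge0$. On the active set, $D=\operatorname{diag}(d,d',d)$ with $d=1+k_1+k_2<d'=1+2k_1$. With $q=(1,-2,1)^\top$ and $q'=(1,0,-1)^\top$,
$$D-K=\tfrac{k_1}2\,qq^\top+\big(\tfrac{k_1}2+k_2\big)\,q'q'^\top .$$
It follows that $D^{-1}q$ and $q'$ are eigenvectors of $W_S$. Their eigenvalues are positive because $K$ is positive definite. Hence
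$$W_S^{-1}-I=c\,D^{-1}qq^\top+c'\,q'q'^\top$$
for some $c,c'>0$ depending only on $N$. The matrix $M_S$ is symmetric Toeplitz, so it preserves even and odd vectors. This gives
$$\Delta(\lambda)=\det W_S\,\big(1+c'\,q'^\top M_Sq'\big)\big(1+c\,q^\top M_SD^{-1}q\big).$$

The first two factors are positive. If $\hat b$ has no zeros, then $M\to(tQ)^{-1}$ as $\lambda\downarrow1$ for both algorithms. The last factor then tends to
$$1-\frac{c}{\pi^2td}\int_{[-\pi,\pi]^2}\frac{(1-\cos\omega)(\cos\omega-d/d')}{|\hat b(\xi)|^2}\,d\xi,\qquad\omega=\xi_1+\xi_2 .\tag{20}$$

For the untruncated sampled Gaussian with $\sigma\ge1$, Poisson summation shows that $|\hat b(\xi)|^{-2}$ is within absolute constant factors of $e^{\sigma^2\|\xi\|^2}$ on this square. The exponent is largest at the four corners, where $\cos\omega=1$. Since $d/d'<1$, the numerator in (20) is positive almost everywhere near the corners. The integral therefore tends to $+\infty$ with $\sigma$.

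Fix $\sigma$ so that (20) is negative. As the truncation radius grows, $\hat b$ converges uniformly to a positive function, so (20) stays negative after truncation. Thus $\Delta(\lambda)<0$ for some $\lambda>1$, and Theorem III.6 applies. ∎
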